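# The permutahedron of posets with a forbidden suborder

Claude

*Autonomous unpublished manuscript*

**Abstract**

The permutahedron $Perm(P)$ of a poset $P$ is the convex hull of its linear extensions. For every fixed finite poset $Q$ we determine the complexity of linear optimization and of separation over the permutahedra of posets without an induced suborder $Q$. Both problems are polynomially solvable if $Q$ is a suborder of the four-element poset $N$ together with isolated elements, and both are NP-hard otherwise. The positive part extends the series-parallel and the bounded width case of minimizing the weighted completion time of unit-time jobs on one machine. For arbitrary processing times it gives a pseudo-polynomial algorithm. We also show that the separation problem for the convex set constraints is NP-complete, which answers a question of Schulz (1995).

## 1. The permutahedron of a $Q$-free poset

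Our notation is close to that of [14]. Let $P$ be a poset on $\{1,\dots,n\}$ with order relation $\prec$, and let

$$Perm(P):=\operatorname{conv}\{(\pi(1),\dots,\pi(n)) : \pi \text{ permutation with } \pi(u)<\pi(v) \text{ if } u\prec v\}.$$

Minimizing $wx$ over $Perm(P)$ is the scheduling problem $1|prec,\,p_j=1|\sum w_jC_j$.

Subsets always carry the induced order, and $A*B$ denotes series composition. We call $P$ *$Q$-free* if none of its subsets is isomorphic to $Q$. Let $N$ be the four-element poset whose only relations are $a\prec b\succ c\prec d$, and let $N_k$ be $N$ together with $k$ isolated elements. The $N$-free posets are the series-parallel ones [17]. In particular, a connected $N$-free poset with more than one element is series-decomposable.

**Theorem 1.1.** *Let $Q$ be a fixed finite poset.*

(a) *If $Q$ is a suborder of $N_k$, $k\ge1$, then a rational linear function can be minimized over the permutahedron of any $Q$-free poset in time $n^{O(k)}$ times a polynomial in the input length.*

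(b) *If $Q$ is a suborder of no $N_k$, then this problem is NP-hard, even for integer weights bounded by a polynomial in $n$.*

Linear descriptions of $Perm(P)$ are known for series-parallel posets [3, 13, 14] and for $N$-sparse posets [4]. Polynomial algorithms, even for arbitrary processing times, are due to Lawler [10] for series-parallel posets and to Sidney and Steiner [16] for posets whose prime quotients have bounded width. For dimension two, such an algorithm follows from the work of Correa and Schulz [5] and Ambühl and Mastrolilli [1].

These results give (a) when $Q$ is an antichain or a suborder of $N$, but they do not cover the $N_1$-free posets. For example, the poset with relations $a_i\prec b_j$ for $i\neq j$, where $1\le i,j\le m$ and $m\ge 3$, is $N_1$-free and prime, and it has width and dimension $m$. Part (b) builds on the reductions in [2, 10, 11]; see Section 5.

The main work is part (a), which occupies Sections 2–4. We show that an optimal linear extension can be assembled from series-parallel pieces so that every intermediate set belongs to a family of polynomial size. The pieces are not added from left to right: an intermediate set occupies an initial segment of positions and one further interval. Dynamic programs over sets with short Boolean descriptions were recently used for the makespan problem on a fixed number of machines [9, 12]. Our descriptions also involve the decomposition of Sidney [15].

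## 2. Ideals with short descriptions

In Sections 2 and 3, $P$ is $N_k$-free, $k\ge1$, and $w$ is integral. We make two normalizations.

First, we replace $P$ by $N*P*N$, with arbitrary integer weights on the new elements. This poset is still $N_k$-free because $N_k$ is not series-decomposable.

Second, we replace $w_j$ by $(n+1)^{n+1}w_j+(n+1)^j$. A linear extension that is optimal for the new weights is optimal for the old ones. Moreover,

$$\text{distinct nonempty subsets of } P \text{ have distinct average weights.} \tag{1}$$

Both statements hold because a nontrivial combination of the numbers $(n+1)^j$, with integer coefficients in $[-n,n]$, is nonzero and has absolute value below $(n+1)^{n+1}$.

For $S\subseteq P$ let ${\downarrow}S$ and ${\uparrow}S$ be the ideal and the filter generated by $S$. Let $\operatorname{Inc}(S):=P\setminus({\downarrow}S\cup{\uparrow}S)$ and $g_\sigma(S):=w(S)-\sigma|S|$. A *Sidney ideal* of $C\subseteq P$ is an ideal of $C$ that maximizes $g_\sigma$ for some real $\sigma$. Under (1), the Sidney ideals of $C$ form the chain given by Sidney's decomposition [15]. They can all be computed in polynomial time by parametric minimum cuts [6, 10].

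A *description* is an expression built from the sets ${\downarrow}x$ and ${\uparrow}x$, $x\in P$, by union, intersection, complement, and the operations "take the largest Sidney ideal with at most $i$ elements", $0\le i\le n$. A set is *short* if it has a description with $O(k)$ symbols. All implied constants are absolute: each set below is obtained from a bounded number of sets already shown to be short, and no such construction is iterated. For any fixed constant there are $n^{O(k)}$ short sets, and they can be listed within the time bound of Theorem 1.1(a).

For the analysis we fix an optimal linear extension and name each element by its position. The *cut* $s\in\{0,\dots,n\}$ separates $I_s:=\{1,\dots,s\}$ from $F_s:=P\setminus I_s$. We write $(a,b]$ for the set of elements $I_b\setminus I_a$, and $[a,b]$ for the set of cuts $a,\dots,b$. Put $h_\sigma(s):=g_\sigma(I_s)$. A cut $t$ is a *$\sigma$-peak* of $[a,b]$ if it maximizes $h_\sigma$ on $[a,b]$, and a *peak* if it is a $\sigma$-peak for some $\sigma$.

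A nonempty interval $(a,b]$ is a *block* if all points $(s,w(I_s))$, $a<s<b$, lie strictly below the segment from $(a,w(I_a))$ to $(b,w(I_b))$. By (1), it suffices that for some $\sigma$

$$h_\sigma(s)\le\min\{h_\sigma(a),h_\sigma(b)\}\quad\text{for all } a<s<b. \tag{2}$$

Reversing both the order and the linear extension, and negating $w$, preserves optimality, peaks, blocks and $N_k$-freeness. We refer to this as *symmetry*. The first lemma is due to Sidney [15]; we include its proof.

**Lemma 2.1.** *For every interval $(p,q]$ and every $\sigma$, the maximum of $g_\sigma$ over the ideals of $(p,q]$ is attained by a set $(p,s]$. Consequently, every block is connected.*

**Proof.** Let $J$ be an inclusion-minimal maximizer. Moving $J$ to the front of $(p,q]$ gives a linear extension and changes the objective by

$$-\sum_{x\in(p,q]\setminus J} g_\sigma(\{j\in J: j>x\})+\sum_{j\in J}g_\sigma(\{x\in(p,q]\setminus J: x<j\}).$$

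The sets in the first sum are filters of $J$, so they have positive value unless they are empty. Each set in the second sum forms an ideal together with $J$, so its value is nonpositive. Optimality forces all sets in the first sum to be empty. Thus $J$ is an initial segment of $(p,q]$.

Now consider a block with average weight $\sigma$. Its initial segments have $g_\sigma\le 0$. If it were disconnected, then by (1) one of its components would be an ideal with $g_\sigma>0$. □

The forbidden suborder enters through the following lemma and its symmetric version.

**Lemma 2.2.** (a) *If $E$ is a copy of $N$ and $S\subseteq\operatorname{Inc}(E)$, then ${\downarrow}S$ and ${\uparrow}S$ are short.*

(b) *For $y\in P$ consider the bipartite graph that joins $x\in\operatorname{Inc}(y)$ to $r\succ y$ whenever $x\prec r$. Every subset of either side contains a set of at most $k+1$ elements with the same neighbourhood.*

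**Proof.** (a) The set $\operatorname{Inc}(E)$ has no antichain of size $k$. Hence $S$ has fewer than $k$ maximal and fewer than $k$ minimal elements.

(b) In a minimal subset with the given neighbourhood, every element has a private neighbour. If such a subset had at least $k+2$ elements, there would be $x_1,\dots,x_{k+2}\in\operatorname{Inc}(y)$ and $r_1,\dots,r_{k+2}\succ y$ with $x_i\prec r_j$ exactly when $i=j$. By transitivity, the $x_i$ form an antichain, so do the $r_i$, and no $r_j$ is below any $x_i$. Then $x_1\prec r_1\succ y\prec r_2$ and $x_3,\dots,x_{k+2}$ form an $N_k$. □

Let $1\le p\le t\le q<n$. We call $p$ a *left anchor* of $t$ if $(p,t]\subseteq{\uparrow}p$, and $q$ a *right anchor* of $t$ if $(t,q]\subseteq{\downarrow}(q+1)$. The cut $t$ itself is both.

**Lemma 2.3.** *Let $1\le p\le t\le q<n$, and let $t$ be a peak of $[p,q]$.*

(a) *If $(p-1,t]$ and $(t,q+1]$ both contain an $N$, then $I_t$ is short.*

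(b) *If $p$ is a left anchor of $t$ and $(t,q+1]$ contains an $N$, then $(p,t]$ is short.*

(c) *If $(p-1,t]$ contains an $N$ and $q$ is a right anchor of $t$, then $(t,q]$ is short.*

(d) *If $p$ is a left and $q$ a right anchor of $t$, then there are short sets $G,G'$ with $(p,t]\subseteq G\subseteq F_p$ and $(t,q]\subseteq G'\subseteq I_q$ such that $G\cap G'\cap I_t$ is short.*

**Proof.** We define a short set $G\subseteq F_p$ according to the assumption on the left side.

(i) Suppose $(p-1,t]$ contains a copy $E$ of $N$. Put
$$D:={\downarrow}\bigl(E\cup\{p\}\cup(\operatorname{Inc}(E)\cap I_t)\bigr),\qquad G:=P\setminus D.$$
These sets are short by Lemma 2.2(a). An element before $p$ lies in ${\downarrow}E$ or in $\operatorname{Inc}(E)$, so $I_p\subseteq D\subseteq I_t$.

(ii) Suppose $p$ is a left anchor. Put $R:=F_t\setminus{\uparrow}p\subseteq\operatorname{Inc}(p)$ and $G:=\{x: x\succ p\}\setminus{\uparrow}R$. This set is short by Lemma 2.2(b). It contains $(p,t]$, and $F_t\setminus G={\uparrow}R$.

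In both cases $(p,t]\setminus G$ is an ideal of $(p,q]$ and $(t,q]\setminus G$ is a filter of $(p,q]$. Symmetrically, the assumption on the right side gives a short set $G'\subseteq I_q$ with the same two properties. Then $C:=G\cap G'\subseteq(p,q]$ has these properties as well.

It follows that $((p,t]\setminus C)\cup J$ is an ideal of $(p,q]$ for every ideal $J$ of $C$. By Lemma 2.1, $(p,t]$ maximizes some $g_\sigma$ over all ideals of $(p,q]$. Hence $C\cap I_t$ is a Sidney ideal of $C$, and so it is short. This proves (d). In (a) we have $I_t=D\cup(C\cap I_t)$, in (b) we have $(p,t]=C\cap I_t$, and in (c) we have $(t,q]=C\setminus I_t$. □

## 3. Hinges and sweeps

For cuts $p\le t\le q$ put

$$X(p,t,q):=I_p\cup(t,q],\qquad \Lambda(p,t):=I_p\cap{\downarrow}(p,t].$$

The first set will be the part of the linear extension that has been assembled. The second records which of its elements have to precede something in the gap $(p,t]$.

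A *hinge* is a triple of cuts $a<t<b$ such that

- $(a,t]$ and $(t,b]$ are $N$-free blocks,
- $(a,b]$ contains an $N$, and
- $t$ is a peak of $[a+1,b-1]$.

We call $t$ its *pivot*. Its *core* is $(p,t,q)$, where $p$ is the smallest left anchor of $t$ with $p>a$, and $q$ is the largest right anchor of $t$ with $q<b$. We have

$$(a,p]\subseteq{\downarrow}t,\qquad (q,b]\subseteq{\uparrow}(t+1). \tag{3}$$

The first inclusion is trivial if $t=a+1$. Otherwise $(a,t]$ is connected and $N$-free, so $(a,t]=(a,c]*(c,t]$ for some $a<c<t$. Then $c$ is a left anchor, and $(a,p]\subseteq(a,c]\subseteq{\downarrow}t$. The second inclusion is symmetric.

**Lemma 3.1.** *If $(p,t,q)$ is the core of a hinge $(a,t,b)$, then $X:=X(p,t,q)$ and $\Lambda(p,t)$ are short.*

**Proof.** Take $G,G'$ from Lemma 2.3(d). The set $X$ contains $G'\setminus G$ and is disjoint from $G\setminus G'$. It meets $G\cap G'$ in the short set $(G\cap G')\setminus I_t$.

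It remains to decide membership for $x\notin G\cup G'$. Such an element lies in $I_p$ or in $F_q$, and it belongs to $X$ exactly in the first case. Let $E\subseteq(a,b]$ be a copy of $N$.

- If $x\in{\downarrow}E$, then $x\le b$. By (3), $x\in X$ if and only if $x\notin{\uparrow}(t+1)$.
- If $x\in{\uparrow}E$, then $x>a$. By (3), $x\in X$ if and only if $x\in{\downarrow}t$.
- If $x\in\operatorname{Inc}(E)$, then $x\in X$ if and only if $x$ lies in ${\downarrow}(\operatorname{Inc}(E)\cap I_t)$, which is short by Lemma 2.2(a).

Thus $X$ is short.

If $p=t$, then $\Lambda(p,t)$ is empty. Otherwise apply Lemma 2.2(b) with $y=p$ to the set $(p,t]$, and let $R_0$ be the resulting subset. Since $I_p\subseteq{\downarrow}p\cup\operatorname{Inc}(p)$, we get $\Lambda(p,t)=X\cap({\downarrow}p\cup{\downarrow}R_0)$. □

A *sweep* is a sequence of triples of cuts $p_i\le t_i\le q_i$, $0\le i\le m$, with the following properties, where $X_i:=X(p_i,t_i,q_i)$ and $\Lambda_i:=\Lambda(p_i,t_i)$.

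(S1) $t_0=q_0$ and $p_m=t_m$.

(S2) Each triple arises from the preceding one by increasing $p$, decreasing $t$, or increasing $q$ (possibly by zero), and the interval $X_{i+1}\setminus X_i$ is $N$-free.

(S3) All $X_i$ and $\Lambda_i$ are short.

A sweep thus leads from $I_{p_0}$ to $I_{q_m}$. We say that it *covers* the cuts in $[p_0,q_m]$. If $I_p$ is short, the single triple $(p,p,p)$ is a sweep covering $p$.

We construct sweeps from sequences of hinges. A *step* leads from a hinge $(a,t,b)$ to another hinge by increasing $a$, decreasing $t$, or increasing $b$, while the other two entries stay fixed.

**Lemma 3.2.** *Let a step lead from a hinge with core $(p,t,q)$ to a hinge with core $(p',t',q')$. Then at least one of the following holds:*

(a) *the two cores satisfy* (S2);

(b) *$I_{p'}$ is short;*

(c) *$I_q$ is short;*

(d) *$I_p$ is short and $t'<p\le t$.*

**Proof.** If $a$ or $b$ is increased, (a) follows from the definitions. So let $t'<t$, and let $X,X'$ be the two short sets given by Lemma 3.1.

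We claim that $p\le t'$ implies $p'=p$. In this case $p$ is a left anchor of $t'$, so $p'\le p$. If $p'<p$, then $p'\prec p$. This would make $p'$ a left anchor of $t$, contrary to the choice of $p$. Symmetrically, $q'\ge t$ implies $q=q'$. There are four cases.

(i) If $p\le t'$ and $q'\ge t$, only the pivot changes, and $X'\setminus X=(t',t]\subseteq(a,t]$. This is (a).

(ii) If $p\le t'$ and $q'<t$, then $X\cap X'=I_{p'}$.

(iii) If $p>t'$ and $q'\ge t$, then $X\cup X'=I_q$.

(iv) If $p>t'$ and $q'<t$, then $I_a\subseteq X'\subseteq I_t$. By (3), $I_p\subseteq X'\cup{\downarrow}t\subseteq I_t$. Hence $I_p=X\cap(X'\cup{\downarrow}t)$. □

For the rest of this section, let $(s,e]\subseteq(4,n-4]$ be an inclusion-minimal interval containing an $N$. The cuts in $[s+1,e-1]$ are called *inner*. Recall that $(0,4]$ and $(n-4,n]$ are copies of $N$.

**Lemma 3.3.** *Either $I_t$ is short for some inner cut $t$, or there is a hinge $(a,t,b)$ with $a\le s<t<e\le b$.*

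**Proof.** Consider the pairs $(t,\sigma)$ such that $t$ is a $\sigma$-peak of $[s+1,e-1]$. For such a pair, let $a$ be the last cut before $t$ with $h_\sigma(a)>h_\sigma(t)$, or $a=0$ if there is none. Let $b$ be the first such cut after $t$, or $b=n$ if there is none. Then $a\le s$, $b\ge e$, and $t$ is a $\sigma$-peak of $[a+1,b-1]$.

Call the pair *left* if $(a,t]$ contains an $N$, and *right* if $(t,b]$ does. If it is not left, then $a>0$ and $(a,t]$ is a block by (2). Similarly, if it is not right, $(t,b]$ is a block. A pair of neither type therefore gives the required hinge. For a pair of both types, $I_t$ is short by Lemma 2.3(a). So assume that every pair has exactly one type.

For fixed $t$, the admissible values of $\sigma$ form an interval. Being left means that there is an $a'$ such that $(a',t]$ contains an $N$ and $h_\sigma(v)\le h_\sigma(t)$ for all $a'<v<t$. This is a closed condition on $\sigma$, and so is being right. Hence the type depends only on $t$.

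The cuts $t$ that occur are the vertices of the upper convex hull of the points $(v,w(I_v))$, $v$ inner. Letting $\sigma\to-\infty$ shows that $e-1$ is left, and letting $\sigma\to+\infty$ shows that $s+1$ is right. Thus there are consecutive hull vertices $t'<t$ with $t'$ right and $t$ left. Let $\sigma$ be the slope of the edge between them. The pairs $(t',\sigma)$ and $(t,\sigma)$ have the same $a$ and $b$.

The block $(t',t]$ is $N$-free by the minimality of $(s,e]$. The interval $(t,b]$ is an $N$-free block because $t$ is not right, and $(t',b]$ contains an $N$ because $t'$ is right. So $(t',t,b)$ is a hinge. Let $(p,t,q)$ be its core. Since $t$ is left, Lemma 2.3(c) applies to $[a+1,q]$ and shows that $(t,q]$ is short. By Lemma 3.1, $I_p=X(p,t,q)\setminus(t,q]$ is short. The cut $p$ is inner because $t'<p\le t$. □

**Lemma 3.4.** *Let $(a,t,b)$ be a hinge with inner pivot and $b\ge e$. There is a sequence of steps, through hinges with inner pivots, that ends in a hinge whose core $(p^*,t^*,q^*)$ has $I_{q^*}$ short.*

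**Proof.** We use induction on $t-a$. Let $(p,t,q)$ be the core of the given hinge. If $t=a+1$, then $p=t$, and $I_q=X(p,t,q)$ is short.

Otherwise choose $u$ with $a<u<t$ so that the average weight $\sigma$ of $(u,t]$ is minimal. Then $u$ and $t$ are $\sigma$-peaks of $[a+1,t]$. The cut $t$ is a $\sigma_0$-peak of $[a+1,b-1]$ for some $\sigma_0$, and necessarily $\sigma_0\le\sigma$. Increasing the slope lowers the cuts after $t$ relative to $t$. So $u$ and $t$ are $\sigma$-peaks of $[a+1,b-1]$. Also $h_\sigma(a)>h_\sigma(t)$, because $(a,t]$ is a block and $h_\sigma(u)=h_\sigma(t)$.

Let $b'\ge b$ be the first cut after $t$ with $h_\sigma(b')>h_\sigma(t)$, or $b'=n$ if there is none. If $(t,b']$ contains an $N$, Lemma 2.3(b) applied to $[p,b'-1]$ shows that $(p,t]$ is short. Then $I_q=X(p,t,q)\cup(p,t]$ is short, and we stop.

If $(t,b']$ is $N$-free, then $b'<n$. By (2), the intervals $(t,b']$, $(a,u]$, $(u,t]$ and $(u,b']$ are all blocks. We first pass to the hinge $(a,t,b')$. If $(u,b']$ contains an $N$, we step to the hinge $(u,t,b')$. Otherwise we step to the hinge $(a,u,b')$. In the latter case $u>s$, because $b'\ge e$ and $(u,b']$ is $N$-free. In both cases the new pivot is inner and the left block has become smaller, so the induction hypothesis applies. □

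The description of $I_{q^*}$ is obtained from the last hinge alone. Its length does not depend on the number of steps.

**Theorem 3.5.** *Some inner cut is covered by a sweep.*

**Proof.** If Lemma 3.3 gives a short $I_t$, we are done. Otherwise take the hinge it provides, and apply Lemma 3.4 and its symmetric version to that hinge. Reverse the second sequence of hinges and concatenate it with the first. This gives a sequence of steps through hinges with inner pivots, in which the first core has $I_p$ short and the last core has $I_q$ short.

Assign to each step one of the alternatives of Lemma 3.2. If (d) occurs, we have a short $I_p$ with $p$ inner and are done. Otherwise call a hinge *opening* if it is the first one or directly follows a step of type (b). Call it *closing* if it is the last one or directly precedes a step of type (c).

Take the last opening hinge, with core $(p,t,q)$, and the first closing hinge not before it, with core $(p',t',q')$. All steps between them are of type (a), and $I_p$ and $I_{q'}$ are short. Put $(p,t,t)$ in front of this sequence of cores and $(t',t',q')$ behind it. The two added intervals $(t,q]$ and $(p',t']$ are $N$-free. By Lemma 3.1 we obtain a sweep, and it covers the inner cut $t$. □

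## 4. The polynomial case

**Proof of Theorem 1.1(a).** A $Q$-free poset is $N_k$-free. After the normalizations of Section 2, we list the short sets and solve a shortest path problem.

The nodes are the tuples $(X,\Lambda,p,t)$ with $\Lambda\subseteq X$ both short and $0\le p\le t\le q\le n$, where $q:=t+|X|-p$. Such a node indicates that $X$ has been placed on the positions $(0,p]\cup(t,q]$, with $\Lambda$ inside $(0,p]$. For an $N$-free, possibly empty set $B$ disjoint from $X$, there are arcs of the following three kinds, provided the target is a node.

| Arc | Condition | Positions of $B$ | Target |
|---|---|---|---|
| left | ${\downarrow}B\subseteq\Lambda\cup B$ | $(p,\,p+\lvert B\rvert]$ | $(X\cup B,\Lambda',p+\lvert B\rvert,t)$ with $\Lambda'\subseteq\Lambda\cup B$ |
| middle | ${\downarrow}B\cap X\subseteq\Lambda$ | $(t-\lvert B\rvert,\,t]$ | $(X\cup B,\Lambda',p,t-\lvert B\rvert)$ with $\Lambda'\subseteq\Lambda$ |
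| right | ${\uparrow}B\cap X=\emptyset$ | $(q,\,q+\lvert B\rvert]$ | $(X\cup B,\Lambda',p,t)$ with $\Lambda'\subseteq\Lambda$ |

The length of an arc is the cost of an optimal linear extension of $B$ on the stated positions, computed by Lawler's algorithm [10]. If $p=t$ and $X$ is an ideal, there are also *restart* arcs of length zero to all nodes $(X,X,|X|,t')$.

The digraph has $n^{O(k)}$ nodes and arcs, and all its cycles have length zero. We compute a shortest path from $(\emptyset,\emptyset,0,0)$ to a node with $X=P$.

*Every such path gives a linear extension whose cost is the length of the path.* Along the path we maintain two properties: the placement respects the order on $X$, and the elements on $(0,p]$ form an ideal of $P$ containing $\Lambda$.

For a left or middle arc, the predecessors of $B$ in $X$ lie in $\Lambda$ and hence precede $B$. The successors of $B$ in $X$ cannot lie in the ideal on $(0,p]$, so they follow $B$. For a left arc, this ideal remains an ideal when $B$ is added. For a right arc, $B$ follows all of $X$ and has no successor in it. Restarts clearly preserve both properties.

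*Some path has length at most the optimum.* Return to the fixed optimal linear extension. Take one sweep from Theorem 3.5 for each interval $(s,e]$ considered there. Add the one-triple sweeps at the cuts $0,\dots,4$ and $n-4,\dots,n$. Call the cuts $p_0$ and $q_m$ of these sweeps *stations*. For every station $r$ the set $I_r$ is short.

Suppose that we have reached a node with $X=I_r$ and $p=t$, where $r<n$ is a station. We show how to reach a node of the same form for a later station.

(i) Suppose one of the sweeps has $p_0\le r<q_m$. After a restart, follow the nodes
$$\bigl(X_i\cup I_r,\ \Lambda_i\cup I_r,\ \max\{p_i,r\},\ \max\{t_i,r\}\bigr),\qquad i=0,\dots,m.$$
Their value of $q$ is $\max\{q_i,r\}$. The set added at each stage is $B=(X_{i+1}\setminus X_i)\setminus I_r$, which is $N$-free.

If $p$ increases or $t$ decreases, then $B\subseteq(p_i,t_i]$, so ${\downarrow}B\cap X_i\subseteq\Lambda_i$. If $p$ increases, we also have ${\downarrow}B\subseteq I_{p_{i+1}}$. If $q$ increases, then $B$ comes after all of $X_i\cup I_r$. This verifies the three conditions in the table. The gap $(p_i,t_i]$ only shrinks, so $\Lambda_{i+1}\subseteq\Lambda_i\cup(p_i,p_{i+1}]$. This verifies the requirement on $\Lambda'$. We arrive at the station $q_m$.

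(ii) Otherwise let $r'$ be the first covered cut after $r$. It is the cut $p_0$ of a sweep and hence a station. No cut strictly between $r$ and $r'$ is covered. So $(r,r']$ is a singleton or is contained in $(4,n-4]$, and by Theorem 3.5 it is $N$-free. A restart and one left arc lead to $r'$.

On the resulting path, each set $B$ is placed optimally on the positions it occupies in the fixed optimal linear extension. Hence the length of the path is at most the optimum. □

The following standard exchange argument allows us to pass between unit and general processing times.

**Lemma 4.1.** *Let $P$ arise from another poset by replacing each element with a chain or an antichain, called a group. If $w$ is constant on each group, then some optimal linear extension lists every group consecutively.*

**Proof.** A *run* is a maximal interval of elements from one group. Choose an optimal linear extension with the fewest runs. Suppose that two successive runs of one group are separated by a set $S$. Then $S$ is incomparable with that group. We may move the first run behind $S$, or the second in front of $S$. The two changes in cost are both zero or have opposite signs. So one of these moves preserves optimality and reduces the number of runs, a contradiction. □

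**Corollary 4.2.** *Suppose that all prime quotients in the modular decomposition of $P$ are $N_k$-free, $k\ge 1$. Then $1|prec|\sum w_jC_j$ with positive integer processing times of sum $T$ can be solved in time $T^{O(k)}$ times a polynomial in the input length.*

**Proof.** Replace job $j$ by a chain of $p_j$ unit jobs of weight $w_j/p_j$. This does not change the prime quotients. By Lemma 4.1, it changes the optimum only by a known constant.

By Sidney's theorem on job modules [15], every optimal sequence of a module is the restriction of an optimal sequence of the whole poset. We therefore process the decomposition tree from the leaves upwards and replace each module by an optimally ordered chain.

Each subproblem arises from an $N_k$-free quotient by substituting chains. It is again $N_k$-free, since no two comparable elements of $N_k$ are related to all other elements in the same way. Thus Theorem 1.1(a) applies. □

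## 5. The hard case

The first reduction below is the classical one from linear arrangement [10, 11], adapted to unit processing times. For interval orders with general processing times, NP-hardness was proved by Ambühl et al. [2] by a reduction from vertex cover. We start from the same problem, but need a construction with unit processing times and small weights.

**Proof of Theorem 1.1(b).** Let $A_i$ denote the antichain with $i$ elements, and let $\mathbf2+\mathbf2$ denote two parallel two-element chains. We claim that $Q$ contains one of

$$\text{a three-element chain},\qquad A_3*A_1,\qquad A_1*A_3,\qquad A_2*A_2,\qquad \mathbf 2+\mathbf 2.$$

Otherwise its comparability graph is bipartite, has maximum degree at most two, and contains neither a four-cycle nor an induced matching of size two. Such a graph consists of isolated vertices and at most one path with at most four vertices. Then $Q$ is a suborder of some $N_k$.

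It therefore suffices to prove hardness when any one of these five posets is forbidden. Let $H$ be a simple graph with vertices $1,\dots,\nu$ and $m\ge1$ edges. By Lemma 4.1, we need only consider linear extensions with consecutive groups.

(i) *The first four posets.* It is NP-hard to minimize $L(\varphi):=\sum_{uv\in E(H)}|\varphi(u)-\varphi(v)|$ over the permutations $\varphi$ of the vertices [7]. Put $K:=5m^2$. For each vertex $v$ take a group of $K$ elements of weight $-\deg(v)$. For each edge $uv$ take one element of weight $2K$ above the groups of $u$ and $v$.

If the groups are antichains, this poset has no three-element chain. If they are chains, it contains neither $A_3*A_1$ nor $A_2*A_2$. Reversing the order and negating the weights deals with $A_1*A_3$.

Let $\varphi$ be the order of the groups, and let $C_v$ be the last position of the group of $v$. Up to an additive constant, the objective is $K$ times
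$$\sum_{uv\in E(H)}\bigl(2\pi(uv)-C_u-C_v\bigr).$$
Since $K\varphi(v)\le C_v\le K\varphi(v)+m$, this sum is at least $K\,L(\varphi)-2m^2$. If every edge element is placed before the first group that follows both of its groups, the sum is at most $K\,L(\varphi)+2m^2$. As $K>4m^2$, the optimum determines $\min L$.

(ii) *The poset $\mathbf2+\mathbf2$.* We show how to compute the vertex cover number $\tau$ of $H$. Put $K:=4\nu m^2$. We assign closed real intervals to the elements, and let $x\prec y$ if the interval of $x$ lies entirely to the left of that of $y$. Such an order contains no $\mathbf2+\mathbf2$. We take

- for each vertex $i$, a group $U_i$ of $K$ elements with interval $[4i,4i+2]$ and weight $2Ki$;
- for each vertex $i$, a group $V_i$ of $K$ elements with interval $[4i+1,4i+3]$ and weight $2Ki+1$;
- for each edge $e=ij$ with $i<j$, one element with interval $[4i+3,4j]$ and weight $K(i+j)$.

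The $2\nu$ vertex groups appear in the order of their indices. Let $S$ be the set of those $i$ for which $U_i$ precedes $V_i$. Minimizing $w\pi$ is equivalent to minimizing
$$\Phi:=\sum_{\pi(x)<\pi(y)}(w_y-w_x)=2w\pi-(n+1)w(P).$$
The pairs of elements from vertex groups contribute a constant plus $2K^2|S|$.

An edge element $e=ij$ is preceded by at least $2i-1$ and at most $2j-1$ vertex groups. The first bound can be attained exactly if $i\in S$, and the second exactly if $j\in S$. Such choices for different edges are compatible, since $ij\prec i'j'$ implies $j\le i'$.

Give each of $U_l$ and $V_l$ the value $i+j-2l$. Let $f_e$ be the total value of the vertex groups before $e$, omitting the first $2i-1$ groups. The values of the groups in places $2i,\dots,2j-1$ are nonincreasing integers. They start with $j-i$, end with $i-j$, and have sum zero. Hence $f_e=0$ at the two extreme places of $e$, and $f_e\ge1$ elsewhere.

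The pairs consisting of $e$ and an element of a vertex group contribute a constant plus
$$2K^2f_e-2K\,|\{l: V_l\text{ precedes } e\}|.$$
The pairs of edge elements contribute at most $K\nu m^2$ in absolute value. So there is an easily computed constant $\Phi_0$ with
$$\Bigl|\Phi-\Phi_0-2K^2\Bigl(|S|+\sum_e f_e\Bigr)\Bigr|\le3K\nu m^2<K^2.$$

Every edge not covered by $S$ has $f_e\ge1$, so $|S|+\sum_e f_e\ge\tau$. Equality can be attained with a minimum vertex cover. Thus $\min\Phi$ determines $\tau$. □

## 6. The separation problem

For rational polytopes whose vertices have polynomially bounded encoding length, linear optimization and separation are polynomially equivalent [8]. Theorem 1.1 therefore has the following consequence.

**Corollary 6.1.** *For fixed $Q$, the separation problem for the permutahedra of $Q$-free posets is polynomially solvable if $Q$ is a suborder of some $N_k$. Otherwise it is NP-hard under Turing reductions.*

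This does not settle the complexity of separating a particular class of inequalities. Schulz [14] asked for the complexity, on arbitrary posets, of separating the *convex set constraints*

$$|A|\,x(B)-|B|\,x(A)\ \ge\ \tfrac12|A||B|(|A|+|B|),\qquad A*B\subset P\text{ convex}. \tag{4}$$

**Theorem 6.2.** *It is NP-complete to decide whether a given rational point violates one of the constraints (4), even if $P$ has no three-element chain and $x(P)=\frac12n(n+1)$.*

**Proof.** Membership in NP is clear. We reduce from the problem of deciding whether a graph $H$ with $\nu$ vertices and $m$ edges has a clique of size $r$. We may assume $2\le r\le\nu$ and $\binom r2\le m$.

Put $K:=m+1$. Let $\Omega$ consist of a group of $K$ elements for each vertex and a group of $K+1$ elements for each edge. Write $i\to j$ if $i$ and $j$ lie in the same group (possibly $i=j$), or if $i$ belongs to an edge and $j$ to one of its ends. Call $S\subseteq\Omega$ *closed* if $i\in S$ and $i\to j$ imply $j\in S$.

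Closed sets correspond to subgraphs of $H$. A subgraph with $\nu'$ vertices and $m'$ edges gives a closed set of size $K(\nu'+m')+m'$, where $m'<K$. Hence $H$ has an $r$-clique if and only if there is a closed set of size
$$s:=K\left(r+\tbinom r2\right)+\tbinom r2 .$$

The minimal elements of $P$ are copies $i^-$ of all $i\in\Omega$ and $|\Omega|-s+1$ extra elements. The maximal elements are copies $j^+$ of all $j\in\Omega$ and $s+1$ extra elements. Every minimal element is below every maximal one, except that $i^-$ and $j^+$ are incomparable when $i\to j$. All subsets of $P$ are convex.

Put $d:=|\Omega|+1$, and consider $A*B\subset P$ with $A$ and $B$ nonempty. Then $A$ consists of minimal and $B$ of maximal elements. The sets $S:=\{i:i^-\in A\}$ and $T:=\{j:j^+\in B\}$ are disjoint, so $|A|+|B|\le2d$. Equality holds exactly when all extra elements are used and $T=\Omega\setminus S$. In that case $S$ is closed, and every closed set arises in this way. Moreover, $|A|=d$ then holds if and only if $|S|=s$. Thus $H$ has an $r$-clique if and only if some $A*B$ has $|A|=|B|=d$.

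Let $\varepsilon:=(d^2-1)/(4d)$. Let $x$ be $0$ on the minimal elements and $d-\frac12$ on the maximal ones. Then decrease $x$ by $\varepsilon$ on one extra minimal element, and increase it by $\varepsilon$ on one extra maximal element. Write (4) as
$$\frac{x(B)}{|B|}-\frac{x(A)}{|A|}\ge\frac{|A|+|B|}{2}.$$
The left side is at least $d-\frac12$, so the constraint holds whenever $|A|+|B|<2d$. If $|A|+|B|=2d$, the left side equals
$$d-\frac12+\frac{d^2-1}{2|A||B|}.$$
This is less than $d$ exactly when $|A|=|B|=d$. Finally, adding the same constant to all coordinates of $x$ does not affect (4), so we can arrange that $x(P)=\frac12n(n+1)$. □

Two questions about $N_k$-free posets, for fixed $k\ge1$, are not answered here. We do not know whether their permutahedra have extended formulations of polynomial size. Nor do we know whether the running time in Corollary 4.2 can be made polynomial for processing times encoded in binary.
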